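# Local and Semi-Local Convergence of a High-Order Iterative Method, Uniformly in the Number of Substeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $k$-step method of Behl, Bhalla, Magreñán and Kumar in Banach spaces. Under the majorant conditions of Argyros, Shakhno, Shunkin, Regmi and Argyros, we prove a local convergence theorem that contains theirs and includes one test valid for all $k\ge3$. Suppose that the derivative, normalized at the solution, is $\ell$-Lipschitz. Then the guaranteed radius of convergence grows from less than $1/(3\ell)$ to $0.478/\ell$, and the order is at least $2k-2$. With the normalization at the starting point, the method converges if $\ell\eta\le0.45$, where $\eta$ bounds the first Newton step. The earlier criterion requires $\ell\eta<\min\{1/4,2^{2-k}\}$ in this setting. In statements valid for all $k$ and all Banach spaces, our constants cannot be raised above $0.5$ and $0.462$, respectively. We also determine the exact worst-case order at a simple solution when the first or second derivative is Hölder continuous.

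*Key words and phrases.* Multi-step methods; Banach space; radius of convergence; Kantorovich criterion; order of convergence.

## 1. Introduction

Many nonlinear problems take the form

$$G(x)=0,\tag{1}$$

where $X,Y$ are Banach spaces, $D\subset X$ is open and convex, and $G:D\to Y$ is continuously Fréchet differentiable. The standard solver is Newton's method. If the suitably normalized derivative is $\ell$-Lipschitz, its radius of convergence is $2/(3\ell)$ [9, 10]. It also converges under Kantorovich's condition $\ell\eta\le1/2$, where $\eta$ bounds the first step [7].

Multi-step methods gain speed by using the same linear operators several times. For $k\ge3$ and $x_0\in D$, the method studied here is

$$
\begin{aligned}
y_n^{(1)}&=x_n-G'(x_n)^{-1}G(x_n),\\
y_n^{(2)}&=x_n-2T^{-1}G(x_n),\\
y_n^{(j)}&=y_n^{(j-1)}-MG(y_n^{(j-1)}),\qquad j=3,\dots,k,\\
x_{n+1}&=y_n^{(k)},
\end{aligned}\tag{2}
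$$

where

$$T=G'(x_n)+G'(y_n^{(1)}),\qquad L=3G'(y_n^{(1)})-G'(x_n),\qquad M=L^{-1}TG'(x_n)^{-1}.$$

The first two substeps are due to Weerakoon and Fernando [11], the scalar case $k=3$ to Parhi and Gupta [8], and the general scheme to Behl et al. [2]. The order $3(k-1)$ is asserted in [2] for smooth systems, and the order six for $k=3$ is asserted again in [4].

The closest work is that of Argyros et al. [1], who analyze (2) in Banach spaces under conditions on $G'$ alone. (Their displayed definition of $L$ has a misprint; the operator above is the one used in their proofs.) Their local theorem gives a linear rate. Their semi-local theorem requires an infinite majorizing sequence to be bounded, and this forces $\eta$ to decrease exponentially with $k$ in the Lipschitz case. For other multi-step methods, Kantorovich-type criteria are given in [5], and orders are derived from low-order derivatives in [6].

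Since the purpose of (2) is to reuse $M$ many times, it is natural to seek convergence regions that do not depend on $k$. Our contributions are the following.

- Theorem 1 contains the local theorem of [1], for arbitrary majorant functions, and gives a test that covers all $k$ at once.
- For a Lipschitz derivative, Corollary 1 gives the radius $0.478/\ell$, and Theorem 3 gives the criterion $\ell\eta\le0.45$. Both allow $k$ to change between iterations.
- The best constants valid for all $k$ and all Banach spaces exceed these by less than $5\%$ and $3\%$, respectively (Proposition 4). In particular, neither of Newton's constants carries over to (2).
- Theorem 2 and Proposition 3 give the exact worst-case order at a simple solution under Hölder conditions on $G'$ or $G''$.

Section 2 contains the convergence analysis, Section 3 the examples that limit further improvement, and Section 4 the conclusions.

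## 2. Convergence Analysis

We write $U[x,r]$ for a closed ball. The method (2) commutes with invertible affine changes of the variable, and it is unchanged when $G$ is multiplied on the left by an invertible operator. We use this to normalize $G$. Within one iteration we omit the index $n$ and put $A=G'(x)$, $B=G'(y^{(1)})$.

### 2.1. Local

Let $\phi_0,\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. For any such function $f$, put $\hat f(t)=\int_0^1f(\tau t)\,d\tau$. As long as the denominators are positive, define

$$a=a(t)=\phi_0(t),\qquad \varepsilon_1(t)=\frac{t\hat\phi(t)}{1-a},\qquad b=b(t)=\phi_0(\varepsilon_1(t)),$$

$$\varepsilon_2(t)=t\,\frac{2\hat\phi(t/2)+\min\{\phi(\varepsilon_1(t)),\,b+\phi_0(0)\}}{2-a-b},$$

$$\mu(t)=\frac{a^2}{(1-a)(2+a)}+\frac{4b}{(2-a)(2-a-3b)},\tag{3}$$

$$\kappa(t,u)=\mu(t)+(1+\mu(t))\hat\phi_0(u),\qquad \varepsilon_j(t)=\kappa(t,\varepsilon_{j-1}(t))\,\varepsilon_{j-1}(t)\quad(j\ge3).$$

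We use the following conditions on a number $r>0$.

$(A_1)$ There are a solution $x^*$ of (1) with $U[x^*,r]\subset D$ and an invertible $E\in\mathcal L(X,Y)$ such that, for $u,w\in U[x^*,r]$,

$$\|E^{-1}(G'(u)-E)\|\le\phi_0(\|u-x^*\|),\qquad \|E^{-1}(G'(u)-G'(w))\|\le\phi(\|u-w\|).$$

$(A_2)$ $a(r)<1$, $\ a(r)+3b(r)<2$, $\ \varepsilon_1(r)<r$ and $\varepsilon_2(r)<r$.

$(A_3)$ $\kappa(r,\varepsilon_2(r))\le1$.

The inequalities in $(A_1)$ are those of [1]. The main gain comes from a partial fraction decomposition of $M$.

**Lemma 1.** *Let $A=I-P$ and $B=I-Q$, where $\|P\|\le a<1$, $\|Q\|\le b$ and $a+3b<2$. Then $A$, $T=A+B$ and $L=3B-A$ are invertible. For $M=L^{-1}TA^{-1}$, the norm $\|M-I\|$ is at most the right side of (3). Moreover, as $a,b\to0$,*

$$M=I+Q+\tfrac12P^2+O(a^3+ab+b^2).\tag{4}$$

*Proof.* Invertibility follows from the Neumann series. Put $C_0=I+\frac12P$ and $C=\frac12L=C_0-\frac32Q$. Since $T=\frac13L+\frac43A$,

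$$M=\tfrac13A^{-1}+\tfrac23C^{-1}=\tfrac13A^{-1}+\tfrac23C_0^{-1}+C^{-1}QC_0^{-1}.$$

The terms linear in $P$ cancel, so

$$M-I=\sum_{i\ge2}\frac{1+2(-1/2)^i}{3}P^i+C^{-1}QC_0^{-1}.$$

This gives (4). The coefficients of the series are positive, so its norm is at most

$$\frac1{3(1-a)}+\frac{4}{3(2+a)}-1=\frac{a^2}{(1-a)(2+a)}.$$

Finally, $\|C^{-1}\|\le2/(2-a-3b)$ and $\|C_0^{-1}\|\le2/(2-a)$. $\square$

**Theorem 1.** *Suppose that $(A_1)$ and $(A_2)$ hold, and let $x_0\in U[x^*,r]$.*

*(a) If $\varepsilon_j(r)<r$ for $3\le j\le k$, then the method (2) is well defined, remains in $U[x^*,r]$ and converges to $x^*$. Moreover,*

$$\|y_n^{(j)}-x^*\|\le\varepsilon_j(\|x_n-x^*\|),\qquad j=1,\dots,k.\tag{5}$$

*(b) If $(A_3)$ holds, the same conclusions hold for every $k\ge3$. They also hold if $k=k_n\ge3$ is chosen arbitrarily at each iteration.*

*Proof.* We may assume $x^*=0$ and $E=I$. The functions $a$, $b$, $\mu$ and $\varepsilon_j(t)/t$ are nondecreasing on $(0,r]$, and $\kappa$ is nondecreasing in both arguments. Hence, in case (a), $\varepsilon_j(t)\le t$ for $t\le r$ and $j\le k$. Each estimate below therefore places the new point in $U[0,r]$ before it is used.

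Let $t=\|x\|\le r$. Put $J(u)=\int_0^1G'(\tau u)\,d\tau$, so that $G(u)=J(u)u$. We have

$$y^{(1)}=A^{-1}(A-J(x))x,\qquad\|A^{-1}\|\le\frac1{1-a},\qquad\|A-J(x)\|\le\hat\phi(t).$$

This proves (5) for $j=1$. Thus $\|B-I\|\le b$, and Lemma 1 applies.

Next, $y^{(2)}=T^{-1}(T-2J(x))x$, where $\|T^{-1}\|\le1/(2-a-b)$ and

$$T-2J(x)=2\int_0^{1/2}\big(G'(0)-G'(\tau x)\big)d\tau+2\int_{1/2}^1\big(G'(x)-G'(\tau x)\big)d\tau+\big(B-G'(0)\big).$$

Each of the first two terms has norm at most $\hat\phi(t/2)$. The norm of the third is at most $\phi(\varepsilon_1(t))$, and also at most $b+\phi_0(0)$. This proves (5) for $j=2$.

For $u\in U[0,r]$, Lemma 1 gives

$$\|u-MG(u)\|=\|(I-M)u+M(I-J(u))u\|\le\kappa(t,\|u\|)\,\|u\|.$$

So (5) follows for $j\ge3$ by induction. In particular $\|x_{n+1}\|\le(\varepsilon_k(r)/r)\|x_n\|$, which proves (a).

Under $(A_3)$, induction gives $\varepsilon_j(r)\le\varepsilon_2(r)<r$ for all $j\ge2$. Hence $\|x_{n+1}\|\le(\varepsilon_2(r)/r)\|x_n\|$ for any number of substeps. This proves (b). $\square$

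We now compare this with [1, Theorem 1]. With misprints corrected according to the estimates (19) and (22) of [1], the functions used there are

$$h_1=\frac{\hat\phi(t)}{1-a},\qquad h_2=h_1+\frac{\bar\phi\,(1+\hat\phi_0(t))}{(1-a)(2-a-b)},$$

$$h_j=\left[\frac{\hat\phi_0(u)}{1-\phi_0(u)}+\Lambda\,(1+\hat\phi_0(u))\right]h_{j-1},\qquad u=th_{j-1},\qquad\Lambda=\frac{1+b}{(1-a)(2-a-3b)}.$$

Here $\bar\phi$ is either $\phi(t+\varepsilon_1(t))$ or $a+b$. The radius $r^*$ of [1] is such that, on $[0,r^*)$, all these denominators are positive and $h_1,\dots,h_k<1$.

**Proposition 1.** *For $0<t<r^*$ and $1\le j\le k$, we have $\varepsilon_j(t)\le th_j(t)$. Consequently, under the hypotheses of [1, Theorem 1], Theorem 1(a) applies with every $r<r^*$.*

*Proof.* Equality holds for $j=1$, so $b\le a$. Thus $2\hat\phi(t/2)/(2-a-b)\le h_1$. The minimum in $\varepsilon_2$ is at most $\bar\phi$, which settles $j=2$. Further,

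$$(1-a)(2-a-3b)\mu=\frac{a^2(2-a-3b)}{2+a}+\frac{4b(1-a)}{2-a}\le\frac{2-3b}3+2b<1+b.$$

Hence $\mu<\Lambda$. Since $\kappa(t,u)=\hat\phi_0(u)+\mu(1+\hat\phi_0(u))$, the remaining cases follow by induction. $\square$

**Corollary 1.** *Let $\ell>0$ and $0<r\le R=0.478/\ell$. Suppose that $G(x^*)=0$, that $G'(x^*)$ is invertible, and that $G'(x^*)^{-1}G'$ is $\ell$-Lipschitz on $U[x^*,r]\subset D$. Then the conclusions of Theorem 1(b) hold for every $x_0\in U[x^*,r]$, and*

$$\frac{\|x_{n+1}-x^*\|}{R}\le0.36\left(\frac{\|x_n-x^*\|}{R}\right)^{2k-2}.\tag{6}$$

*Proof.* Scale so that $\ell=1$, and take $E=G'(x^*)$ and $\phi_0(t)=\phi(t)=t$. Then

$$a=t,\qquad b=\varepsilon_1=\frac{t^2}{2(1-t)},\qquad\varepsilon_2=\frac{t(t/2+b)}{2-t-b},\qquad\kappa(t,u)=\mu+\frac{(1+\mu)u}2.$$

At $t=R=0.478$ we find $b<0.2189$, $\varepsilon_2<0.168$, $\mu<0.8415$ and $\kappa(R,\varepsilon_2)<0.997$. So $(A_2)$ and $(A_3)$ hold for all $r\le R$.

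Both $\varepsilon_2(t)/t^2$ and $\kappa(t,\varepsilon_2(t))/t^2$ are nondecreasing. Therefore $\varepsilon_k(t)\le0.168\,(t/R)^{2k-2}$ for $t\le R$, and (6) follows from (5). $\square$

*Remark 1.* For $\phi_0(t)=\phi(t)=\ell t$ and $t=1/(3\ell)$, the functions of [1] take the values $h_2=\frac{27}{38}$ and $h_3=\big(\frac9{58}+\frac{195}{152}\big)\frac{27}{38}>1$. Thus $r^*<1/(3\ell)$ for every $k\ge3$.

We turn to the order. For $1<s\le2$, say that $G$ has *smoothness $s$* if $G'$ is Hölder continuous with exponent $s-1$ near $x^*$. For $2<s\le3$, this means instead that $G''$ exists and is Hölder continuous with exponent $s-2$ near $x^*$. Put

$$p(s)=s+(k-2)\min\{s(s-1),2\}.$$

**Theorem 2.** *Fix $k\ge3$. Suppose that $G(x^*)=0$, that $G'(x^*)$ is invertible, and that $G$ has smoothness $s\in(1,3]$. Then there is a constant $C$ such that, for all $x_0$ sufficiently near $x^*$, the method (2) converges to $x^*$ and*

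$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^{p(s)}.$$

*Proof.* Assume $x^*=0$ and $G'(0)=I$, and let $t=\|x\|$.

For $s\le2$, apply Theorem 1(b) with $\phi_0(t)=\phi(t)=\ell t^{s-1}$, where $\ell$ is a Hölder constant of $G'$, and with $r$ small. Then $\varepsilon_1,\varepsilon_2=O(t^s)$, and $b$, $\mu$ and $\kappa(t,\varepsilon_2)$ are $O(t^{s(s-1)})$. Hence $\varepsilon_k=O(t^{p(s)})$.

For $s>2$, convergence follows from Corollary 1. Write $u\circ w=G''(0)(u,w)$, and define

$$K(x)w=\tfrac12\big[(x\circ x)\circ w-x\circ(x\circ w)\big],$$

$$c(x)=\tfrac12\big(x+G'(x)x\big)-G(x)+\tfrac14(x\circ x)\circ x.$$

Taylor's formula gives

$$G(x)=x+\tfrac12x\circ x+O(t^s),\qquad Aw=w+x\circ w+O(t^{s-1}\|w\|).$$

Hence $c(x)=O(t^s)$ and $y^{(1)}=\frac12x\circ x+O(t^s)$. Since $2(s-1)\ge s$, we also have

$$Bw=w+\tfrac12(x\circ x)\circ w+O(t^s\|w\|).$$

By (4), $I-M=K(x)+O(t^s)$. Moreover, $T^{-1}=\frac12I+O(t)$, so

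$$y^{(2)}=T^{-1}\big[(A+I)x-2G(x)+(B-I)x\big]=c(x)+O(t^{s+1}).$$

As $G(u)=u+O(\|u\|^2)$, we obtain inductively $y^{(j-1)}=O(t^{s+2(j-3)})$ and

$$y^{(j)}=K(x)y^{(j-1)}+O\big(t^s\|y^{(j-1)}\|\big),\qquad j\ge3.\tag{7}$$

Since $s+1\ge2s-2$, it follows that

$$y^{(k)}=K(x)^{k-2}c(x)+O\big(t^{p(s)+s-2}\big).\tag{8}$$

The first term is $O(t^{p(s)})$. $\square$

### 2.2. Semi-local

The existence of a solution is no longer assumed. For general majorants, Theorem 1 already yields a finite test that does not involve $k$.

**Proposition 2.** *Let $\psi_0,\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, let $r>0$, and let $E$ be invertible. Suppose that, on $U[x_0,2r]\subset D$,*

$$\|E^{-1}(G'(u)-E)\|\le\psi_0(\|u-x_0\|),\qquad\|E^{-1}(G'(u)-G'(w))\|\le\psi(\|u-w\|).$$

*Suppose also that $\|E^{-1}G(x_0)\|\le r(1-\hat\psi_0(r))$, and that $(A_2)$, $(A_3)$ hold for $\phi_0(t)=\psi_0(r+t)$ and $\phi=\psi$. Then, for every $k\ge3$, the method (2) converges to a solution $x^*\in U[x_0,r]$.*

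*Proof.* The map $u\mapsto u-E^{-1}G(u)$ sends $U[x_0,r]$ into itself. It is a contraction there, because $\psi_0(r)\le a(r)<1$. Its fixed point $x^*$ satisfies $(A_1)$, so Theorem 1(b) applies. $\square$

In the Lipschitz case, a closer study of the first iteration gives a nearly optimal constant. Let $\ell,\eta>0$, and suppose:

$(S_1)$ $G'(x_0)$ is invertible, $\|G'(x_0)^{-1}G(x_0)\|\le\eta$ and $U[x_0,2\eta]\subset D$.

$(S_2)$ $G'(x_0)^{-1}G'$ is $\ell$-Lipschitz on $U[x_0,2\eta]$.

$(S_3)$ $h=\ell\eta\le0.45$.

**Theorem 3.** *Suppose that $(S_1)$–$(S_3)$ hold. Then (1) has exactly one solution $x^*$ in $U[x_0,2\eta]$. For every $k\ge3$, the method (2) is well defined, remains in this ball and converges to $x^*$. With $\theta=h/0.45$ and $p=2k-2$,*

$$\|x_n-x^*\|\le\frac{0.15}{\ell}\,\big(0.8\,\theta^{p}\big)^{p^{\,n-1}},\qquad n\ge1.\tag{9}$$

*Convergence also holds if $k=k_n\ge3$ varies with $n$.*

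*Proof.* Replace $G$ by $u\mapsto\ell G'(x_0)^{-1}G(x_0+u/\ell)$. Then $x_0=0$, $G'(0)=I$, $\ell=1$ and $\eta=h$. In Steps 1–5, all substeps belong to the first iteration. Write $y=y^{(1)}=-G(0)$, and put

$$t^*=1-\sqrt{1-2h},\qquad v=t^*-h=\tfrac12(t^*)^2,\qquad\delta=\frac{h^2}{2-h},\qquad m=\frac{2-h}{2-3h}.$$

*Step 1: the solution.* This is the classical fixed point argument. The map $\Phi(u)=u-G(u)$ satisfies $\|\Phi'(u)\|\le\|u\|\le2h<1$ on $U[0,2h]$, and it sends $U[0,t^*]$ into itself. So it has exactly one fixed point $x^*$ in $U[0,2h]$, and

$$\|x^*\|\le t^*,\qquad\|x^*-y\|=\|\Phi(x^*)-\Phi(0)\|\le v.$$

*Step 2: a recurrence centered at $y$.* Let $S=I-G'(y)$, so that $\|S\|\le h$. Then $T=2I-S$ and $L=2I-3S$ are invertible, and

$$M=\sum_{i\ge0}m_iS^i,\qquad m_0=1,\qquad m_i=(3/2)^{i-1}\quad(i\ge1).$$

Thus $\|M\|\le\sum m_ih^i=m$. Also $M^{-1}=I-S-\Delta$, where $\Delta=S^2(2I-S)^{-1}$ and $\|\Delta\|\le\delta$.

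Put $\rho=-G(y)$, and define $N$ by

$$G(y+w)=-\rho+(I-S)w-N(w).$$

Then $N(0)=0$, and $\|N'(w)\|\le\|w\|$ whenever $y+w\in U[0,2h]$.

Let $w_j=y^{(j)}-y$, $w^*=x^*-y$ and $e_j=\|y^{(j)}-x^*\|$. The method becomes

$$w_2=(2I-S)^{-1}Sy,\qquad w_{j+1}=M\big(\rho-\Delta w_j+N(w_j)\big)\quad(j\ge2).\tag{10}$$

In particular $\|w_2\|\le\delta$. The vector $w^*$ is a fixed point of this recurrence. Hence, whenever $y^{(j)}\in U[0,2h]$,

$$e_{j+1}\le m\Big(\delta+\frac{\|w_j\|+v}2\Big)e_j.\tag{11}$$

*Step 3: a weighted trapezoid inequality.* The function $g(\tau)=(I-G'(\tau y))y$ is $h^2$-Lipschitz on $[0,1]$. It satisfies $g(0)=0$, $g(1)=Sy$ and $\int_0^1g=\rho$. For $\lambda\in[0,1]$,

$$\rho-\lambda Sy=\int_0^{1-\lambda}(g(\tau)-g(0))\,d\tau+\int_{1-\lambda}^1(g(\tau)-g(1))\,d\tau.$$

Therefore

$$\|\rho-\lambda Sy\|\le h^2\big(\tfrac12-\lambda+\lambda^2\big)\le\tfrac12h^2.\tag{12}$$

*Step 4: bounds for $e_2$ and $w_3$.* We apply (12) to each coefficient of a power series in $S$. Since $w^*=(I-S)^{-1}(\rho+N(w^*))$,

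$$w^*-w_2=\sum_{i\ge0}S^i\big(\rho-2^{-i-1}Sy\big)+(I-S)^{-1}N(w^*).$$

Using (12) and the identity $h^2+v^2=2(1-h)v$, we get

$$e_2\le h^2\sum_{i\ge0}h^i\big(\tfrac12-2^{-i-1}+4^{-i-1}\big)+\frac{v^2}{2(1-h)}=v-\delta+\frac{h^2}{4-h}.\tag{13}$$

Next,

$$M\Delta w_2=\tfrac12S\big[(2I-3S)^{-1}-(2I-S)^{-1}\big]Sy=\sum_{i\ge0}m_i\lambda_iS^i\,Sy,$$

where $\lambda_0=0$ and $\lambda_i=(1-3^{1-i})/4\in[0,1]$ for $i\ge1$. By (10),

$$w_3=\sum_{i\ge0}m_iS^i(\rho-\lambda_iSy)+MN(w_2).$$

So (12) gives

$$\|w_3\|\le\tfrac12m(h^2+\delta^2).\tag{14}$$

*Step 5: all remaining substeps.* The number $m$ increases with $h$. So do $\delta/h^2$ and $v/h^2=2(1+\sqrt{1-2h})^{-2}$. The same holds for the bounds (13) and (14) divided by $h^2$; for (13), use the series form. Evaluating at $h=0.45$, we obtain

$$m\le2.385,\quad\delta\le0.1307\,\theta^2,\quad v\le0.2338\,\theta^2,\quad e_2\le0.1602\,\theta^2,\quad\|w_3\|\le0.262\,\theta^2.$$

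Since $v+0.1602\,\theta^2<0.45\,\theta=h$, we have

$$U[x^*,0.1602\,\theta^2]\subset U[0,2h].\tag{15}$$

This inclusion justifies each successive use of (11). First,

$$e_3\le2.385\,(0.1307+0.18225)(0.1602)\,\theta^4\le0.1196\,\theta^4,$$

$$e_4\le2.385\,(0.1307+0.2479)(0.1196)\,\theta^6\le0.108\,\theta^6.$$

Now let $j\ge4$ and $e_j\le0.108\,\theta^2$. Since $\|w_j\|\le v+e_j$,

$$e_{j+1}\le2.385\,(0.1307+0.2338+0.054)\,\theta^2e_j\le\theta^2e_j.$$

Thus every substep is defined and lies in $U[0,2h]$. For every $k\ge3$,

$$\|x_1-x^*\|=e_k\le0.12\,\theta^{2k-2}.$$

*Step 6: the later iterations.* We have

$$\|G'(x^*)^{-1}\|\le\frac1{1-t^*}\le\sqrt{10}<\frac{0.478}{0.15}.$$

By (15), Corollary 1 applies with $R=0.15$, $r=0.12\,\theta^{2k-2}$ and starting point $x_1$. It gives convergence, also for varying $k$. For fixed $k$, (6) gives (9). $\square$

*Remark 2.* Consider the majorizing sequence $\alpha_n^j$ of [1, (30) and (35)] with $\psi_0(t)=\psi(t)=\ell t$, scaled so that $\ell=1$. Put $\eta_n=\alpha_n^1-\alpha_n^0$ and $v_j=\alpha_n^j-\alpha_n^1$. Its definition gives

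$$v_2\ge\tfrac12\eta_n^2,\qquad v_j\ge2v_{j-1}+\tfrac12\eta_n^2,\qquad\eta_{n+1}\ge v_k+\tfrac12\eta_n^2\ge2^{k-2}\eta_n^2.$$

So the sequence can be bounded only if $h<2^{2-k}$.

For $k=3$ and $h=1/4$, one finds $\alpha_1^1>0.87$. This violates the requirement $3\alpha_1^1+\alpha_1^0<2$ of [1], and these terms increase with $h$. Hence, for these majorants, [1, Theorem 2] requires $h<\min\{1/4,2^{2-k}\}$. For $k=10$, for example, it requires $h<0.004$, whereas Theorem 3 allows $h=0.45$.

## 3. Examples

We first show that the exponents in (6) and in Theorem 2 are exact.

**Proposition 3.** *For each $k\ge3$ and $s\in(1,3]$, Theorem 2 is false with any exponent larger than $p(s)$. For $s\ne2$, there is an operator of smoothness $s$ on $\mathbb R$ or $\mathbb R^2$, with $G(0)=0$ and $G'(0)=I$, for which $\|x_1\|/\|x_0\|^{p(s)}$ has a positive limit as $x_0\to0$.*

*Proof.* For $1<s<2$, take $G(x)=x+|x|^s$ on $\mathbb R$, and let $\nu=s-1$. Direct substitution and (4) give

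$$y^{(1)}\sim\nu|x|^s,\qquad y^{(2)}\sim-(1-s/2)|x|^s,\qquad1-M\sim s\nu^\nu|x|^{s\nu}.$$

Each later substep multiplies the current point $u$ by $1-M-M\operatorname{sgn}(u)|u|^\nu$. For $j=3$, this factor is asymptotic to $(s\nu^\nu+(1-s/2)^\nu)|x|^{s\nu}$. For $j>3$, it is asymptotic to $s\nu^\nu|x|^{s\nu}$. This proves the claim for $s<2$.

For $2<s\le3$, identify $\mathbb R^2$ with $\mathbb C$ and take

$$G(x)=x+\bar x^2+\mathrm i|x|^{s-1}x.\tag{16}$$

The last term is smooth away from $0$ and positively homogeneous of degree $s$, so $G$ has smoothness $s$. Here $u\circ w=2\overline{uw}$. Therefore

$$K(x)w=2(x^2\bar w-|x|^2w),\qquad c(x)=|x|^2x+(s/2-1)|x|^{s-1}\mathrm ix.$$

The operator $K(x)$ is real-linear, with $K(x)x=0$ and $K(x)(\mathrm ix)=-4|x|^2\mathrm ix$. By (8), the limit equals $4^{k-2}(s/2-1)>0$.

Finally, each operator (16) also has smoothness $2$, and $p(s)\to p(2)$ as $s\downarrow2$. This settles the case $s=2$. $\square$

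*Remark 3.* Let $s=3$. If the product $\circ$ is associative, as it is for a scalar equation, then $K=0$ and (7) gives order at least $3(k-1)$. For the cubic system (16), the order is exactly $2k-1$. Thus the orders asserted in [2, 4] need an additional hypothesis for systems. A similar difference between scalar and vector order is known for Runge–Kutta methods [3].

The next examples concern the constants $0.478$ and $0.45$.

**Proposition 4.** *Let $X=Y=(\mathbb R^4,\|\cdot\|_1)$, and fix $\gamma>0$. For each of the two cases below and all sufficiently large $k$, there are a smooth $G:X\to Y$ with $\ell$-Lipschitz derivative and a point $x_0$ such that $G(x_1)\ne0$ and $G'(x_1)$ is singular.*

*(a) $G(0)=0$, $\ G'(0)=I$ and $\ell\|x_0\|<0.5+\gamma$.*

*(b) $G'(x_0)=I$ and $\ell\|G(x_0)\|<0.462+\gamma$.*

*Proof.* In each case we choose a planar map $f$, an affine function $d$ and a starting point $z_0\in\mathbb R^2$. Let $z_1,z_2,\dots$ be the substeps of the first iteration for $f$, continued indefinitely. Put

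$$\omega=\frac{d(z_0)+d(z_1)}{d(z_0)\,(3d(z_1)-d(z_0))}.$$

We check that the $z_j$ are distinct, are not zeros of $f$, and converge to a zero $z_\infty$ with

$$\omega\,d(z_\infty)>2.\tag{17}$$

*Case (a).* Fix $t$ with $0.5<t<\min\{0.55,\,0.5+\gamma\}$, and put $b=t^2/(2(1-t))$. Take

$$f=\big(u_1,\ u_2-\tfrac12u_1^2-u_1u_2\big),\qquad d=1+u_1+u_2,\qquad z_0=(t,0).$$

Then $z_1=(0,-b)$, and

$$z_j=\left(0,\ \frac{tb}{2-t}\Big(\frac{-t^2}{(1-t)(2+t)}\Big)^{j-2}\right),\qquad j\ge2.$$

So $z_\infty=0$ and $d(z_\infty)=1$. Here

$$\omega=\frac{2+t-b}{(1+t)(2-t-3b)},$$

with a positive denominator. Thus (17) is equivalent to $(5+6t)b>2+t-2t^2$. The two sides agree at $t=1/2$. Beyond this point the left side increases and the right side decreases, so (17) holds.

*Case (b).* Let $h=0.462$, and define $v,\delta,m$ by the formulas in the proof of Theorem 3. Take

$$f=\big(u_1-h,\ u_2-\tfrac12(u_1+u_2)^2\big),\qquad d=1-u_1+u_2,\qquad z_0=0.$$

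Then $z_1=(h,0)$ and $\omega=m$. For $j\ge2$ we have $z_j=(h,w_j)$, where

$$w_2=\delta<v,\qquad w_{j+1}=w_j+m\big(\tfrac12(h+w_j)^2-w_j\big).$$

The iteration function has derivative $m(w-\delta)$, exceeds $w$ on $[\delta,v)$, and fixes $v$. So $w_j$ increases strictly to $v$. Finally,

$$\omega\,d(z_\infty)=m(1-h+v)=2.0047\ldots>2.$$

*The operator $G$.* By (17), there are $q>1$ and $j_0\ge2$ such that $|1-\omega d(z_j)|\ge q$ for all $j\ge j_0$. Choose a smooth compactly supported function $\beta$ on $\mathbb R^2$ with $\beta(z_{j_0})=1$, vanishing near $0$ and near every other $z_j$. With $z=(u_1,u_2)$, set

$$G_\sigma(u)=\big(f(z),\ d(z)u_3+\sigma\beta(z),\ (1-u_3)u_4\big),\qquad x_0=(z_0,0,0).$$

Every second partial derivative of $G_0$ has norm at most $1$. Because the domain carries the norm $\|\cdot\|_1$, the derivative $G_0'$ is $1$-Lipschitz. Hence $G_\sigma'$ has a Lipschitz constant $\ell=1+O(|\sigma|)$. The normalizations in (a) and (b) hold for every $\sigma$.

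At $x_0$ and at $y^{(1)}=(z_1,0,0)$, the derivative is block diagonal with blocks $f'$, $d$ and $1$. It follows that $y^{(j)}=(z_j,\zeta_j,0)$, where

$$\zeta_j=0\quad(j\le j_0),\qquad\zeta_{j_0+1}=-\omega\sigma,\qquad\zeta_{j+1}=(1-\omega d(z_j))\zeta_j\quad(j>j_0).$$

For $k>j_0$, choose $\sigma=\sigma_k$ so that $\zeta_k=1$. Then $|\sigma_k|\le\omega^{-1}q^{-(k-j_0-1)}\to0$, so the required inequality involving $\ell$ holds for large $k$.

At $x_1=(z_k,1,0)$, the last row of $G_\sigma'$ vanishes. Also $G_\sigma(x_1)\ne0$, because $f(z_k)\ne0$. $\square$

## 4. Conclusions

The method (2) has local and semi-local convergence regions that do not depend on the number of substeps. Theorem 1 contains the local theorem of [1] for all majorants. When both majorants equal $\ell t$, the results compare as follows.

| Quantity | From [1] | This paper | Upper limit |
|---|---|---|---|
| $\ell\times$ radius | less than $1/3$ | $0.478$ | $0.5$ |
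| Admissible $\ell\eta$ | less than $\min\{1/4,2^{2-k}\}$ | $0.45$ | $0.462$ |
| Rate | linear | order $2k-2$ | order $2k-2$ |

The order is exact in the worst case for each $k$. The first two upper limits refer to statements valid for all $k$ and all Banach spaces. The best such constants lie in $[0.478,0.5]$ and $[0.45,0.462]$; their exact values are not determined here.
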